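# On the measurement cost of the block RIP condition of block generalized orthogonal matching pursuit for arbitrary block sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi et al. [1] proved that block generalized orthogonal matching pursuit (BgOMP), which selects $N$ blocks per iteration, recovers block $K$-sparse signals if $\delta_{NK+1}<1/\sqrt{K/N+1}$. They treated blocks of one size and left arbitrary sizes to future work. We ask how few rows a matrix satisfying such a condition can have. Let the block sizes be $d_1,\dots,d_L$ and put $t=s/\delta^2$. As $s\to\infty$ and $\delta\to0$, every matrix with block restricted isometry constant $\delta_s\le\delta$ has at least $(1-o(1))M$ rows, where

$$M=\max_{w\in[0,1]^L}\Big[\sum_i d_i(2w_i-w_i^2)-\frac1{2t}\sum_{i,j}\frac{d_id_j}{d_i+d_j}w_iw_j\Big].$$

This holds for all block sizes. If the $\lceil t\rceil$ longest blocks have total length much larger than $t\ln(eL/s)$, a random construction attains the bound, including its constant. For the BgOMP condition with $N=o(K)$ we have $t\sim K^2$, whatever the value of $N$. With unequal blocks, Gaussian matrices can need $(4-o(1))(K/N+1)$ times the optimal number of rows.

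*Keywords:* Compressed sensing; Block sparsity; Restricted isometry property; Lower bound

## 1. Introduction

In block sparse recovery, one observes $y=\Phi x$ with $\Phi\in\mathbb R^{m\times n}$. The coordinates of $x$ are divided into $L$ blocks, of which at most $K$ are nonzero. Guarantees are usually stated through the block restricted isometry property (RIP) of Eldar and Mishali [2].

Generalized orthogonal matching pursuit [3] selects $N$ indices per iteration. Wen et al. [4] showed that it succeeds under

$$\delta_{NK+1}<1/\sqrt{K/N+1}.\tag{1}$$

Chen and Ge [5] and Qi et al. [1] obtained the same condition for the block version, BgOMP. It was also shown in [5] that with equality in (1), the first iteration may select no correct block.

The constant in (1) is therefore settled for that property. What remains free is the matrix. For a common block size $d$, Remark 3 of [1] records the requirement $m\ge(NK+1)d$. Arbitrary block sizes are named in [1] as future work. This leads to our question: with the best possible matrix and arbitrary block sizes, how many measurements does (1) require?

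The closest earlier results concern equal sizes. For $d=1$, a Frobenius norm argument gives $m\ge cs/\delta_s^2$ when $n/m$ is large and $\delta_s$ is small [8, Theorem 6.8]. For stable block sparse recovery, the order $s(d+\ln(eL/s))$ is necessary [9]. Calderbank et al. [10] compared the block coherence of random subspaces with its lower bounds. For $d=1$, Haikin et al. [11] bounded the spectral moments of random subframes up to order four, and Blekherman et al. [12] constrained the spectrum of a matrix whose small principal submatrices are positive semidefinite. Recently, Iverson and Miller [13] computed the block isometry constants of a particular family exactly. To our knowledge, the optimal number of rows for unequal sizes has not been determined.

We make two contributions, both in the limit $s\to\infty$, $\delta\to0$.

- We prove the lower bound $m\ge(1-o(1))M$ for every matrix with $\delta_s\le\delta$ and every list of block sizes.
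- We attain this bound when the longest blocks are long enough, in the sense of (9) below. The remaining blocks may be arbitrarily short. The construction makes the variance of a Gram matrix entry between blocks $i$ and $j$ at most about $\delta^2/(2s(d_i+d_j))$.

The lower bound is in the spirit of the Alon–Boppana theorem [14]. We first show that every matrix with the block RIP approximately satisfies the matrix inequality in Lehner's formula for norms of free operators [15]. We then combine such inequalities along a path of sampling distributions. The kernel $d_id_j/(d_i+d_j)$ comes from this second step.

Section 2 fixes the setting. Section 3 describes $M$ and the construction, and Section 4 gives examples. The theorems are stated in Section 5, and Section 6 concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms. The $(i,j)$ block of a matrix $A$ is $A[i,j]$, and $A[S,S]$ is the principal submatrix on a set $S$ of blocks. The semidefinite order is $\preceq$, and $a_+=\max(a,0)$.

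## 2. Block sparsity and block RIP

### 2.1. Block sparsity

Let $\mathbf d=(d_1,\dots,d_L)$ be the block sizes, with $d_1\ge\dots\ge d_L\ge1$ and $n=\sum_i d_i$. Write $\Phi[i]$ for the columns in block $i$, and $\Phi_S$ for the columns in the blocks of $S$. A vector is block $K$-sparse if at most $K$ of its blocks are nonzero.

BgOMP starts from the residual $r=y$. It selects the $N$ blocks with the largest $\|\Phi[i]^{\mathrm T}r\|$, fits $y$ by least squares on all blocks selected so far, and updates $r$. It runs for at most $K$ iterations.

### 2.2. Block RIP

**Definition 1** [2]. Put $E=\Phi^{\mathrm T}\Phi-I$. The block restricted isometry constant of order $s$ is

$$\delta_s=\max_{|S|\le s}\|E[S,S]\|.$$

Theorem 3 of [1] states that, for equal sizes, (1) implies exact recovery of every block $K$-sparse $x$ from $y=\Phi x$ within $K$ iterations. This extends to arbitrary sizes by padding. Complete every block to size $d_1$ with new orthonormal columns supported on new rows. The isometry constants do not change. The residuals vanish on the new rows, so the selections of BgOMP do not change either.

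Throughout, $2\le s\le L$, $0<\delta<1$ and $t=s/\delta^2$. All limits are taken along an arbitrary sequence of instances $(\mathbf d,s,\delta)$ with

$$s\to\infty,\qquad\delta\to0.\tag{2}$$

## 3. Description of the bound and the sensing matrix

Let $h(a,b)=ab/(a+b)$, with $h(0,0)=0$. Define

$$Q(w)=\sum_i d_i(2w_i-w_i^2)-\frac1{2t}\sum_{i,j}h(d_i,d_j)w_iw_j,\tag{3}$$

$$M=M(\mathbf d,t)=\max_{w\in[0,1]^L}Q(w),\qquad \bar d=M/t.$$

Let $\Sigma$ be the total length of the $\min(L,\lceil t\rceil)$ longest blocks.

**Lemma 1.**

(i) *The maximizer $w$ is unique and is characterized by*

$$w_i=(1-u_i)_+,\qquad u_i=\frac1{2t}\sum_j\frac{d_jw_j}{d_i+d_j}.\tag{4}$$

*It satisfies $M=\sum_i d_iw_i$ and $\sum_i w_i\le4t$.*

(ii) *As a function of $\mathbf d\in[0,\infty)^L$, $M$ is subadditive and nondecreasing. For $\lambda\ge1$, we have $M(\mathbf d,t)\le M(\mathbf d,\lambda t)\le\lambda M(\mathbf d,t)$.*

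(iii) *$M\le\min(n,4td_1)$ and $\Sigma/2\le M\le4\Sigma$.*

(iv) *For $0<\varepsilon\le1$, at most $2\varepsilon t$ blocks have size greater than $\bar d/\varepsilon$.*

**Proof.** (i) The kernel $h(d_i,d_j)=\int_0^\infty e^{-\tau/d_i}e^{-\tau/d_j}\,d\tau$ is positive semidefinite, so $Q$ is strictly concave. Since $\partial Q/\partial w_i=2d_i(1-w_i-u_i)$ and $u_i\ge0$, the optimality condition is (4). Hence

$$Q(w)=\sum_i d_iw_i(2-w_i-u_i)=\sum_i d_iw_i.$$

If $i$ is a shortest block with $w_i>0$, then $1>u_i\ge\sum_jw_j/(4t)$.

(ii) The function $h$ is concave and homogeneous of degree one. Thus $M$ is convex and homogeneous in $\mathbf d$, and so subadditive. Taking $w_i=0$ shows that, as a function of $d_i$, it is smallest at $d_i=0$. By convexity it is nondecreasing. Monotonicity in $t$ is clear, and the last inequality follows by replacing $w$ with $w/\lambda$.

(iii) The upper bounds follow from (i). For the lower bound, take $w_i=1$ on the blocks counted in $\Sigma$ and $w_i=0$ elsewhere, and use $h(a,b)\le(a+b)/4$.

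(iv) Such a block has $u_i\le M/(2td_i)\le1/2$. It therefore contributes at least $\bar d/(2\varepsilon)$ to $\sum_i d_iw_i=t\bar d$. ∎

From now on, $w$ denotes this maximizer. Algorithm 1 outlines the matrix that attains $M$. Its parameters are specified in Appendix E.

> **Algorithm 1.** Construction of the sensing matrix, with accuracy $\varepsilon$.
>
> 1. Give each block longer than $\bar d/\varepsilon$ its own rows, carrying an identity matrix.
> 2. Round the other sizes up to multiples of $D=\lceil\varepsilon\bar d\rceil$, and add a few dummy blocks. Let class $a$ consist of the blocks of size $aD$, with $n_a$ columns in total.
> 3. Take the covariance matrices $C_a$ of Lemma 5, and write $C_a=B_aB_a^{\mathrm T}$, where $B_a$ has $n_a$ columns.
> 4. Give class $a$ the columns of $\sqrt{n_a}\,B_aO_a$, with independent Haar orthogonal matrices $O_a$.
> 5. Delete the added columns and orthonormalize each block.

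## 4. Examples

These examples evaluate or estimate (3). Under (2) and (9), Theorems 1 and 2 show that $M$ is the asymptotically optimal number of rows.

### 4.1. A common block size

If all sizes equal $d$, then (4) gives $w_i=4t/(4t+L)$, so that

$$\frac1M=\frac1{4td}+\frac1n.$$

For condition (1) with $N=o(K)$ and $L/K^2\to\infty$, this gives $M\sim4K^2d$. The requirement recorded in [1] is $(NK+1)d$.

### 4.2. Shorter blocks can be free

Take $L_1>4t$ blocks of size $d$. Append further blocks, each of size at most

$$d\,\frac{L_1-4t}{L_1+4t}.$$

Give the new blocks weight zero. They have $u_i\ge1$, so (4) still holds and $M$ is unchanged.

For instance, take $12t$ blocks of size $d$ and $L_2\gg t$ blocks of size $d/2$. The leading terms are as follows.

| Design | Rows |
|---|---|
| Sense the two classes separately, each optimally | $5td$ |
| Gaussian matrix (lower bound, Section 4.3) | $4td$ |
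| Sense the second halves of the long blocks separately from the rest, each optimally | $3.5td$ |
| Optimum $M$ | $3td$ |

### 4.3. Comparison with Gaussian matrices

Let $\Phi$ have independent $\mathcal N(0,1/m)$ entries. The $s$ longest blocks contain $q=d_1+\dots+d_s$ columns. By the Marchenko–Pastur law, $\delta_s\to0$ requires $q/m\to0$. The semicircle law of Bai and Yin [16] then gives $\delta_s\ge(2-o(1))\sqrt{q/m}$ with probability tending to one. A Gaussian matrix therefore needs

$$m\ge(4-o(1))\,\delta^{-2}(d_1+\dots+d_s).$$

Suppose that $s$ blocks have size $d$ and all others have size $o(\delta^2d)$. Lemma 1 and Section 4.1 give $M\sim sd$. The Gaussian matrix then needs at least $(4-o(1))\delta^{-2}M$ rows. For condition (1), this factor is $(4-o(1))(K/N+1)$.

## 5. RIP based analysis of the number of measurements

We begin with four lemmas. Let $W$ be the block diagonal matrix with blocks $w_iI$.

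**Lemma 2.** *If $\delta_s\le\delta$ and $v\in[0,1]^L$, then for every $i$,*

$$\sum_jv_j\|E[i,j]\|_F^2\le d_i\Big(\delta^2+\frac2t\sum_jv_j\Big).\tag{5}$$

*In particular, $\sum_jw_j\|E[i,j]\|_F^2\le9d_i$ and $\|W^{1/2}EW^{1/2}\|_F^2\le9M$.*

**Proof.** Let $S$ consist of $i$ and the $s-1$ other indices with the largest $\|E[i,j]\|_F$. The $i$th block row of $E[S,S]$ has squared Frobenius norm at most $d_i\delta^2$. Each $j\notin S$ therefore has $\|E[i,j]\|_F^2\le d_i\delta^2/(s-1)\le2d_i/t$. This proves (5), and the rest follows from Lemma 1(i). ∎

Lemma 2 is a block form of the usual Frobenius norm estimate. It gives the right order but loses a constant, which the next two lemmas recover.

**Lemma 3.** *Assume (2) and $\delta_s\le\delta$. Let $\mathcal C\subseteq\{i:w_i>0\}$, and put $A=(W^{1/2}EW^{1/2})[\mathcal C,\mathcal C]$. Then $A=Y+\Delta$, where $Y$ and $\Delta$ are symmetric,*

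$$\|Y\|_F\le\|A\|_F,\qquad\operatorname{rank}\Delta\le\|\Delta\|_*=o(M),$$

*and $Y$ has the following property.*

*Fix $\beta>1$. Let $a_i>0$, for $i\in\mathcal C$, be bounded by a constant and satisfy $\sum_iw_ia_i\le t$. Then there are symmetric matrices $T_i$ and $F_i\succeq0$ such that*

$$w_iT_i^{-1}+\sum_{j\in\mathcal C}a_jY[i,j]\,T_j\,Y[j,i]\preceq\beta w_iI+F_i\qquad(i\in\mathcal C).\tag{6}$$

*Here $\sum_i\operatorname{tr}F_i=o(M)$ and $I/3\preceq T_i\preceq C_\beta I$, where $C_\beta$ depends only on $\beta$.*

Proof: See Appendix A.

**Lemma 4.** *Let $Y$ be a symmetric block matrix, and let $F_i\succeq0$. Let $B(\tau)$, for $\tau_-\le\tau\le\tau_+$, be a continuous path of positive definite block diagonal matrices with blocks $B_i(\tau)$. Suppose that $B(\tau_-)\succeq I$, $B(\tau_+)\preceq\varepsilon I$, and*

$$(YB(\tau)Y)[i,i]\preceq\alpha_i(\tau)I-\gamma_i(\tau)B_i(\tau)^{-1}+F_i\tag{7}$$

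*for all $i$ and $\tau$, where $\gamma_i(\tau)\ge0$. Let $\psi_i\ge0$ be integrable functions with $\alpha_i(\tau)-\gamma_i(\tau)/\lambda\le\psi_i(\lambda)$ for all $\tau$ and all $\lambda\in(0,1]$. Then*

$$(1-\varepsilon^2)\|Y\|_F^2\le2\sum_i\Big(d_i\int_0^1\psi_i(\lambda)\,d\lambda+\operatorname{tr}F_i\Big).$$

Proof: See Appendix B.

The last lemma supplies the matrices in Algorithm 1. For $a,b\in\{1,\dots,r\}$ and $\nu\in(0,\infty)^r$, put

$$\sigma_{ab}=\frac1{2(a+b)},\qquad\mu(\nu)=\max_{y\ge0}\Big[\sum_a\Big(2y_a-\frac{y_a^2}{\nu_a}\Big)-\sum_{a,b}\sigma_{ab}y_ay_b\Big].$$

**Lemma 5.** *Fix $r$, $\nu$ and $\xi>0$. For all large $k$, there are positive semidefinite matrices $C_1,\dots,C_r$ of trace one and of a common order at most $(\mu(\nu)+\xi)k$ such that*

$$\operatorname{rank}C_a\le(\nu_a+\xi)k,\qquad\|C_a\|=O(1/k),\qquad k\operatorname{tr}(C_aC_b)\le\sigma_{ab}+\frac{\mathbf 1_{a=b}}{\nu_a}+\xi.\tag{8}$$

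Proof: See Appendix D.

We now state the main results.

**Theorem 1.** *Assume (2). For arbitrary block sizes, every $\Phi\in\mathbb R^{m\times n}$ with $\delta_s\le\delta$ satisfies*

$$m\ge(1-o(1))\,M(\mathbf d,s/\delta^2).$$

Proof: See Appendix C.

**Theorem 2.** *Assume (2) and*

$$\frac{\Sigma}{t\ln(eL/s)}\to\infty.\tag{9}$$

*Then there are matrices $\Phi\in\mathbb R^{m\times n}$, with orthonormal columns within each block, such that $\delta_s<\delta$ and*

$$m\le(1+o(1))\,M(\mathbf d,s/\delta^2).$$

Proof: See Appendix E.

For condition (1) we have

$$t=(NK+1)(K/N+1)=K^2+K(N+1/N)+1.$$

Lemma 1 and Section 2.2 therefore give the following result.

**Corollary 1.** *Let $K\to\infty$, $1\le N=o(K)$ and $L\ge NK+1$. Every matrix satisfying (1) has at least $(1-o(1))M(\mathbf d,K^2)$ rows.*

*Suppose also that the $\min(L,K^2)$ longest blocks have a total length whose ratio to $K^2\ln(eL/(NK+1))$ tends to infinity. Then some matrix with $(1+o(1))M(\mathbf d,K^2)$ rows satisfies (1). With this matrix, BgOMP recovers every block $K$-sparse signal from noiseless data within $K$ iterations.*

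**Remark 1.** The right side of (1) grows with $N$, but the leading term in Corollary 1 does not depend on $N$. In this range, the higher order of the RIP cancels the gain in the constant.

**Remark 2.** Corollary 1 limits the guarantee of [1]. It does not say that BgOMP fails with fewer rows. For example, when all blocks have size one and $N$ is a sufficiently large constant, $K$ iterations suffice under an isometry bound independent of $K$ [6,7].

**Remark 3.** Our error terms tend to zero slowly. We make no numerical claim at the dimensions simulated in [1].

## 6. Conclusions

For large order and small isometry constant, the quadratic program (3) asymptotically bounds from below the number of rows of every block RIP matrix, for all block sizes. Under (9) the bound is attained. This determines how far the BgOMP guarantee (1) can be improved by designing the matrix, when $N=o(K)$ and the longest blocks are long enough. With unequal sizes, such a design can save an unbounded factor over Gaussian sensing.

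We have not determined the optimum for unequal sizes when $\delta$ stays bounded away from zero, or when (9) fails.

## Appendix A. Proof of Lemma 3

All matrices in this proof are restricted to the blocks in $\mathcal C$.

*Truncation.* For $\kappa>0$, let $\Delta_\kappa$ be the part of the spectral decomposition of $A$ with eigenvalues of modulus greater than $\kappa$. By Lemma 2,

$$\int_0^\infty\|\Delta_\kappa\|_*\,d\kappa=\|A\|_F^2\le9M.$$

Hence some $\kappa\in[1,\delta^{-1/2}]$ satisfies $\kappa\|\Delta_\kappa\|_*\le18M/\ln(1/\delta)$. Put $\Delta=\Delta_\kappa$ and $Y=A-\Delta$. Then

$$\|Y\|\le\kappa,\qquad\|Y\|_F\le\|A\|_F\le3\sqrt M,\qquad\operatorname{rank}\Delta\le\|\Delta\|_*\le\kappa\|\Delta\|_*=o(M).\tag{10}$$

*A random resolvent.* Define $\eta\in(0,1/2)$ by $(1+2\eta)/(1-2\eta)=\beta$. For $|S|\le s$, let

$$R_S=\big((1+\eta)I-E[S,S]/\delta\big)^{-1}.$$

Its eigenvalues lie in $[1/3,1/\eta]$. Extend it by zero outside $S$. For $|S|\le s-1$, put

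$$V_i(S)=\delta^{-2}(ER_SE)[i,i].$$

The RIP gives $0\preceq V_i(S)\preceq I/\eta$. If $i\notin S$, the Schur complement formula gives

$$R_{S\cup\{i\}}[i,i]^{-1}+V_i(S)=(1+\eta)I-E[i,i]/\delta.\tag{11}$$

Let $S$ contain each $i$ independently with probability

$$p_i=(1-\eta)\delta^2w_ia_i=o(1).$$

The mean and variance of $|S|$ are at most $(1-\eta)s$. By Chebyshev's inequality, the event $\mathcal G_i=\{|S\setminus\{i\}|\le s-2\}$ has probability $1-o(1)$, uniformly in $i$. Define

$$\bar R=\mathbb E\big[R_S\mathbf 1_{|S|\le s-1}\big],\qquad T_i^+=\mathbb E\big[R_{S\cup\{i\}}[i,i]\ \big|\ \mathcal G_i\big].$$

Then $I/3\preceq T_i^+\preceq I/\eta$ and $\bar R[i,i]=p_i\,\mathbb P(\mathcal G_i)\,T_i^+$.

Average (11) conditionally on $\mathcal G_i\cap\{i\notin S\}$. This event has probability $1-o(1)$, and $V_i$ is bounded. Since inversion is operator convex,

$$(T_i^+)^{-1}+\delta^{-2}(E\bar RE)[i,i]\preceq(1+\eta+o(1))I-E[i,i]/\delta.$$

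Put $Z=\delta^{-2}W^{-1/2}\bar RW^{-1/2}$ and multiply by $w_i$. Eventually,

$$w_i(T_i^+)^{-1}+(AZA)[i,i]\preceq w_i\big((1+2\eta)I-E[i,i]/\delta\big).\tag{12}$$

*Removing the off-diagonal part.* Write $Z=Z^{\rm d}+Z^{\rm o}$, where $Z^{\rm d}$ is the block diagonal part. Eventually $Z[i,i]\succeq(1-2\eta)a_iT_i^+$ for all $i$. Also $0\preceq\bar R\preceq\eta^{-1}\operatorname{diag}(p_iI)$, so $Z\succeq0$ and $\|Z\|=O(1)$.

For $i\ne j$, the block $R_S[i,j]$ vanishes unless $i,j\in S$. The Cauchy–Schwarz inequality gives

$$\|\bar R[i,j]\|_F^2\le p_ip_j\,\mathbb E\big[\|R_S[i,j]\|_F^2\mathbf 1_{|S|\le s-1}\big].$$

Summing over $i\ne j$,

$$\|Z^{\rm o}\|_F^2\le(\max_ia_i)^2\,\eta^{-2}\sum_ip_id_i=O(\delta^2M).$$

Since $\Delta Z\Delta\succeq0$, we have $AZA\succeq YZ^{\rm d}Y+U$, where $U=YZ^{\rm o}Y+YZ\Delta+\Delta ZY$. By (10),

$$\|U\|_*\le\kappa\|Y\|_F\|Z^{\rm o}\|_F+2\kappa\|Z\|\|\Delta\|_*=o(M).$$

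Let $F_i^+=|U|[i,i]$, where $|U|=(U^2)^{1/2}$. Then $\sum_i\operatorname{tr}F_i^+=o(M)$, and (12) yields

$$w_i(T_i^+)^{-1}+(1-2\eta)\sum_ja_jY[i,j]T_j^+Y[j,i]\preceq w_i\big((1+2\eta)I-E[i,i]/\delta\big)+F_i^+.$$

The same argument applies to $-E$, with $-Y$ in place of $Y$. It gives $T_i^-$ and $F_i^-$, with the opposite sign of $E[i,i]$. Average the two inequalities, put $T_i=(T_i^++T_i^-)/2$, and use operator convexity again. Dividing by $1-2\eta$ proves (6), with $C_\beta=1/\eta$. ∎

## Appendix B. Proof of Lemma 4

We lower a weight matrix from $I$ to almost zero while keeping it below $B(\tau)$.

Fix $\xi>0$. Choose $\tau_-=\tau_0<\dots<\tau_J=\tau_+$ so that the matrices $B^{(k)}=B(\tau_k)$ satisfy $B^{(k-1)}\preceq(1+\xi)B^{(k)}$. Put $X^{(0)}=I$ and

$$G^{(k)}=(B^{(k)})^{-1/2}X^{(k-1)}(B^{(k)})^{-1/2},\qquad X^{(k)}=(B^{(k)})^{1/2}\min(G^{(k)},1)(B^{(k)})^{1/2},$$

where the minimum acts on eigenvalues. These matrices are block diagonal and positive definite. They satisfy

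$$X^{(k)}\preceq B^{(k)},\qquad D^{(k)}:=X^{(k-1)}-X^{(k)}\succeq0.$$

Let $\mathcal V(X)=\operatorname{tr}(XYXY)$. Then

$$\mathcal V(X^{(k-1)})-\mathcal V(X^{(k)})=\operatorname{tr}\big(D^{(k)}Y(X^{(k-1)}+X^{(k)})Y\big)\le(2+\xi)\operatorname{tr}\big(D^{(k)}YB^{(k)}Y\big).\tag{13}$$

With $g$ running over the eigenvalues of the $i$th block of $G^{(k)}$,

$$\operatorname{tr}\big(D_i^{(k)}(B_i^{(k)})^{-1}\big)=\sum_g(g-1)_+\ge\sum_g(\ln g)_+=\ln\det X_i^{(k-1)}-\ln\det X_i^{(k)}.$$

Let $\lambda_{i,l}^{(k)}\in(0,1]$ be the ordered eigenvalues of $X_i^{(k)}$. They are nonincreasing in $k$. By (7), block $i$ contributes to the last trace in (13) at most

$$\sum_{l=1}^{d_i}\int_{\lambda_{i,l}^{(k)}}^{\lambda_{i,l}^{(k-1)}}\Big(\alpha_i(\tau_k)-\frac{\gamma_i(\tau_k)}\lambda\Big)d\lambda+\operatorname{tr}\big(D_i^{(k)}F_i\big).$$

Bound the integrand by $\psi_i$ and sum over $k$. Since $\sum_kD_i^{(k)}\preceq I$, the total is at most $d_i\int_0^1\psi_i+\operatorname{tr}F_i$.

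Finally, $\mathcal V(X^{(0)})=\|Y\|_F^2$ and $\mathcal V(X^{(J)})\le\varepsilon^2\|Y\|_F^2$. Summing (13) and letting $\xi\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

Fix $0<\varepsilon<1/4$. The constants in $O(\varepsilon)$ below are absolute. Put

$$\hat A=W^{1/2}EW^{1/2},\qquad\mathcal H=\frac1{2t}\sum_{i,j}h(d_i,d_j)w_iw_j=\sum_id_iw_iu_i\le M,$$

$$\mathcal C=\{i:\ w_i>0,\ \varepsilon\bar d\le d_i\le\bar d/\varepsilon\}.$$

Let $A=Y+\Delta$ be as in Lemma 3.

*Step 1: very short and very long blocks.* By Lemma 1(i), the blocks shorter than $\varepsilon\bar d$ have $\sum d_iw_i\le4\varepsilon M$. By Lemma 2, their rows contribute at most $36\varepsilon M$ to $\|\hat A\|_F^2$. By Lemma 1(iv) and (5), the columns of the blocks longer than $\bar d/\varepsilon$ contribute at most $(\delta^2+4\varepsilon)M$. Since $\hat A$ is symmetric,

$$\|\hat A\|_F^2-\|A\|_F^2\le(80\varepsilon+2\delta^2)M.\tag{14}$$

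*Step 2: the remaining blocks.* We claim that

$$\|Y\|_F^2\le\mathcal H+O(\varepsilon)M+o(M).\tag{15}$$

If $\sum_{i\in\mathcal C}w_i\le\varepsilon t$, then (5) gives $\|A\|_F^2\le(\delta^2+2\varepsilon)M$, and (15) follows. We may therefore assume $\varepsilon t\le\sum_{i\in\mathcal C}w_i\le4t$.

For the rest of this step, all indices lie in $\mathcal C$. For $\tau\in\mathbb R$, define

$$x_i(\tau)=e^{-\tau\bar d/d_i},\qquad c(\tau)=\frac1{2t}\sum_jw_jx_j(\tau),\qquad g_i(\tau)=\frac{x_i(\tau)}{2t}\sum_j\frac{d_i}{d_i+d_j}w_jx_j(\tau).$$

Differentiation, symmetrization in $i$ and $j$, and the bounds on the sizes give, respectively,

$$g_i'=x_ic',\qquad\sum_iw_ig_i=tc^2,\qquad\frac{\varepsilon^2}2x_i\le\frac{g_i}c\le x_i.\tag{16}$$

Choose $\beta>1$ with $\beta^{3(1+\varepsilon^{-2})}\le1+\varepsilon$. Then choose $\tau_-<\tau_+$, depending only on $\varepsilon$ and $\beta$, such that $x_i(\tau_-)\ge6/\varepsilon^2$ and $x_i(\tau_+)\le\varepsilon/C_\beta$ for all $i$.

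On $[\tau_-,\tau_+]$, the functions $c$ and $g_i$ are bounded above and below by positive constants. Their logarithmic derivatives have modulus at most $2/\varepsilon$. Take a fixed finite grid, including both endpoints, such that these functions vary by a factor at most $\beta$ on each cell.

At each grid point, apply Lemma 3 with $a_i=g_i/c^2$, which is allowed by (16). Put $B_i=(g_i/c)T_i$. Multiplying (6) by $c$ gives

$$(YBY)[i,i]+w_ig_iB_i^{-1}\preceq\beta cw_iI+cF_i.$$

By (16), $B(\tau_-)\succeq I$ and $B(\tau_+)\preceq\varepsilon I$.

Interpolate $B$ linearly between grid points. By the choice of the grid and operator convexity,

$$(YB(\tau)Y)[i,i]+w_ig_i(\tau)B_i(\tau)^{-1}\preceq\beta^3c(\tau)w_iI+\tilde F_i$$

for all $\tau\in[\tau_-,\tau_+]$. Here $\tilde F_i$ is the sum of $\beta cF_i$ over the grid. It does not depend on $\tau$, and $\sum_i\operatorname{tr}\tilde F_i=o(M)$.

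For $\lambda>0$, the derivative of $c-g_i/\lambda$ is $c'(1-x_i/\lambda)$. Since $c'<0$ and $x_i$ decreases, the maximum over $\tau\in\mathbb R$ occurs where $x_i(\tau)=\lambda$. Its value is

$$\phi_i(\lambda)=\frac1{2t}\sum_j\frac{d_j}{d_i+d_j}\,w_j\,\lambda^{d_i/d_j}.$$

Lemma 4 therefore applies with $\psi_i(\lambda)=w_i\beta^3\phi_i(\beta^3\lambda)$. Since $d_i/d_j\le\varepsilon^{-2}$,

$$2\sum_id_i\int_0^1\psi_i\le\frac{1+\varepsilon}t\sum_{i,j}\frac{d_id_j^2}{(d_i+d_j)^2}w_iw_j=\frac{1+\varepsilon}{2t}\sum_{i,j}h(d_i,d_j)w_iw_j\le(1+\varepsilon)\mathcal H.$$

This proves (15).

*Step 3: the rank.* Extend $\Delta$ by zero, and put

$$X=W^{1/2}\Phi^{\mathrm T}\Phi W^{1/2}-\Delta=W+(\hat A-\Delta).$$

Its rank is at most $m+o(M)$. Each nonzero eigenvalue satisfies $2\lambda-\lambda^2\le1$. Hence

$$m+o(M)\ge2\operatorname{tr}X-\operatorname{tr}X^2=\sum_id_i(2w_i-w_i^2)+2\operatorname{tr}\big((I-W)(\hat A-\Delta)\big)-\|\hat A-\Delta\|_F^2.$$

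The trace on the right has modulus at most $\delta M+\|\Delta\|_*=o(M)$. By (14) and (15),

$$\|\hat A-\Delta\|_F^2=\|Y\|_F^2+\|\hat A\|_F^2-\|A\|_F^2\le\mathcal H+O(\varepsilon)M+o(M).$$

Thus $m\ge Q(w)-O(\varepsilon)M-o(M)$. Since $Q(w)=M$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix D. Proof of Lemma 5

*Step 1: projections with a product profile.* Fix $\ell_a>0$ and $\gamma_a\in(0,1)$, and put $v_a=\ell_a\gamma_a(1-\gamma_a)$. We claim that there are orthogonal projections $P$ on $\bigoplus_a\mathbb R^{\lfloor\ell_ak\rfloor}$ whose blocks satisfy, as $k\to\infty$,

$$\frac{\operatorname{tr}P_{aa}}k\to\ell_a\gamma_a,\qquad\frac{\|P_{ab}\|_F^2}k\to\frac{v_av_b}{\sum_cv_c}+\mathbf 1_{a=b}\,\ell_a\gamma_a^2.\tag{17}$$

We use the standard leave-one-out argument for sample covariance matrices [17].

Let $\Gamma$ be a standard Gaussian matrix with $\lfloor k\sum_a\ell_a\gamma_a\rfloor$ rows and with $\lfloor\ell_ak\rfloor$ columns in class $a$. For $\theta\in\mathbb R^r$, let $\Theta$ be diagonal and equal to $e^{\theta_a}$ on class $a$. Put

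$$G=\Gamma\Theta\Gamma^{\mathrm T},\qquad P(\theta)=\Theta^{1/2}\Gamma^{\mathrm T}G^{-1}\Gamma\Theta^{1/2}.$$

Let $g$ be a column in class $a$, let $p$ be the corresponding diagonal entry of $P$, and put $G_0=G-e^{\theta_a}gg^{\mathrm T}$. The Sherman–Morrison formula gives

$$\frac p{1-p}=e^{\theta_a}g^{\mathrm T}G_0^{-1}g.$$

The limiting ratio of rows to columns is less than one, so $\|G_0^{-1}\|=O(1/k)$ with probability tending to one. On this event, $g^{\mathrm T}G_0^{-1}g$ has conditional variance $O(1/k)$, and its conditional mean $\operatorname{tr}G_0^{-1}$ differs from $\chi:=\operatorname{tr}G^{-1}$ by $O(1/k)$. Therefore

$$p-\frac{e^{\theta_a}\chi}{1+e^{\theta_a}\chi}\to0$$

in probability, and also in mean because it is bounded.

Average over the columns and use the known value of $\operatorname{tr}P$. For each fixed $\theta$, we obtain

$$\frac{\operatorname{tr}P_{aa}(\theta)}k\to f_a(\theta):=\frac{\ell_ae^{\theta_a}\chi(\theta)}{1+e^{\theta_a}\chi(\theta)}\tag{18}$$

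in probability. Here $\chi(\theta)>0$ is the unique number for which $\sum_af_a(\theta)=\sum_a\ell_a\gamma_a$.

Let $\Pi_b$ be the coordinate projection onto class $b$. Then $\partial_bP=\frac12(\Pi_bP+P\Pi_b)-P\Pi_bP$, so

$$\partial_b\operatorname{tr}P_{aa}=\mathbf 1_{a=b}\operatorname{tr}P_{aa}-\|P_{ab}\|_F^2.$$

The second derivatives of $\operatorname{tr}P_{aa}/k$ are bounded by a deterministic constant. Taking difference quotients in (18) shows that the first derivatives also converge in probability.

At $e^{\theta_a}=\gamma_a/(1-\gamma_a)$ we have $\chi(\theta)=1$ and $f_a=\ell_a\gamma_a$. Implicit differentiation gives

$$\partial_bf_a=\mathbf 1_{a=b}v_a-\frac{v_av_b}{\sum_cv_c}.$$

This proves (17).

*Step 2: superposition.* Write the maximizer in $\mu(\nu)$ as $y_a=\nu_a\omega_a$. As in Lemma 1,

$$\omega_a=(1-u_a)_+,\qquad u_a=\sum_b\sigma_{ab}\nu_b\omega_b>0,\qquad\mu(\nu)=\sum_a\nu_a\omega_a.$$

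Put $c_a=\min(1,1/u_a)$. Then $c_a\omega_a=\omega_a$ and $c_au_a=1-\omega_a$.

For small $\eta>0$, let $\gamma_a=\omega_a+\eta\in(0,1)$. Since $\sigma_{ab}=\frac12\int_0^\infty e^{-a\tau}e^{-b\tau}d\tau$, there is a finite sum

$$\tilde\sigma_{ab}=\sum_le_{al}e_{bl},\qquad e_{al}>0,$$

within $\eta$ of $\sigma_{ab}$ for all $a,b$. Define

$$z_{al}=c_a\nu_a\gamma_ae_{al},\qquad\ell_{al}=\frac{z_{al}\sum_bz_{bl}}{\gamma_a(1-\gamma_a)}.$$

For each $l$, apply Step 1 to $(\ell_{al},\gamma_a)$. The term $v_av_b/\sum_cv_c$ in (17) equals $z_{al}z_{bl}$.

Let $P$ be the direct sum of these projections. Its class $a$ has $(\nu_a'+o(1))k$ coordinates, where

$$\nu_a'=\sum_l\ell_{al}=\frac{c_a\nu_a}{1-\gamma_a}\sum_b\tilde\sigma_{ab}c_b\nu_b\gamma_b.$$

As $\eta\to0$, we have $\nu_a'\to c_a\nu_au_a/(1-\omega_a)=\nu_a$.

Write $P=U^{\mathrm T}U$, where $U=[U_1,\dots,U_r]$ has orthonormal rows, and put $C_a=U_aU_a^{\mathrm T}/\operatorname{tr}P_{aa}$. These matrices have trace one, norm $O(1/k)$, and rank at most $(\nu_a'+o(1))k$. By (17), as $k\to\infty$,

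$$\frac{\operatorname{rank}P}k\to\sum_a\nu_a'\gamma_a,\qquad k\operatorname{tr}(C_aC_b)\to c_ac_b\tilde\sigma_{ab}\frac{\nu_a\nu_b}{\nu_a'\nu_b'}+\frac{\mathbf 1_{a=b}}{\nu_a'}.$$

Since $c_a\le1$, a sufficiently small fixed $\eta$ gives the lemma. ∎

## Appendix E. Proof of Theorem 2

Fix $0<\varepsilon<1/4$. It suffices to obtain

$$\delta_s\le(1+\varepsilon)\delta,\qquad m\le(1+O(\varepsilon))M,$$

with an absolute constant in $O(\varepsilon)$. We can then replace $\delta$ by $\delta/(1+2\varepsilon)$, use Lemma 1(ii), and let $\varepsilon\to0$. We may pass to subsequences, since we are bounding a limit superior. By (9) and Lemma 1(iii), $\bar d/\ln(eL/s)\to\infty$.

*Step 1: finitely many sizes.* Let $n_0$ be the total length of the blocks longer than $\bar d/\varepsilon$, and let $M_0$ be the value of (3) for the other blocks. In (3), give the long blocks weight one and the others their optimal weights for $M_0$. Using Lemma 1(iv) and $h(a,b)\le\min(a,b)$, we get

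$$M\ge(1-2\varepsilon)(n_0+M_0).\tag{19}$$

Sense the long blocks by an identity matrix on $n_0$ separate rows.

Let $D=\lceil\varepsilon\bar d\rceil$ and $r=\lceil\varepsilon^{-2}\rceil$. Eventually $D\le2\varepsilon\bar d$. Round each remaining size up to one of $D,2D,\dots,rD$, and add $\lceil\varepsilon^4t\rceil$ dummy blocks of each of these sizes. By Lemma 1(ii) and (iii), the value of (3) becomes

$$M_1\le M_0+4tD+r^2D\lceil\varepsilon^4t\rceil\le M_0+24\varepsilon M.\tag{20}$$

Put $k=tD$, and let $n_a$ be the number of columns in blocks of size $aD$. Restricting (3) to weights that are constant on each class gives

$$k\,\mu(n_1/k,\dots,n_r/k)\le M_1.$$

Pass to a subsequence on which $n_a/k\to\nu_a^*\in[\varepsilon^4,\infty]$. Choose finite $\nu_a>0$ and $0<\xi<1$ with

$$\nu_a+\xi<\nu_a^*,\qquad1/\nu_a+\xi<1/\nu_a^*+\varepsilon\sigma_{rr}.$$

Since $\mu$ is nondecreasing, Lemma 5 gives matrices $C_a$ of order at most $M_1+k$ such that

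$$\operatorname{rank}C_a\le n_a,\qquad\operatorname{tr}(C_aC_b)\le\frac{(1+\varepsilon)\sigma_{ab}}k+\frac{\mathbf 1_{a=b}}{n_a}.\tag{21}$$

Carry out steps 3 and 4 of Algorithm 1. By (19), (20) and $k\le2\varepsilon M$, the total number of rows is at most $(1+O(\varepsilon))M$.

*Step 2: a fixed set of blocks.* Let $S$ be a set of at most $s$ of the rounded original blocks, with $q_a$ columns in class $a$. Put $q=sD=\delta^2k$. Then

$$\sum_aq_a/a=|S|D\le q.$$

Choose $\rho>0$ such that $s\ln(eL/s)=o(\rho^2)$ and $\rho^2=o(q)$. All estimates below are uniform in $S$.

Define a symmetric matrix $H$ by $H_{ab}=B_a^{\mathrm T}B_b-\mathbf 1_{a=b}I/n_a$. By (8) and (21),

$$\operatorname{tr}H_{aa}=0,\qquad\|H_{ab}\|_F^2\le\frac{1+\varepsilon}{2k(a+b)},\qquad\|H\|=O(1/k).\tag{22}$$

The selected columns of $O_a$ have the law of $\Gamma_a(\Gamma_a^{\mathrm T}\Gamma_a)^{-1/2}$, where the $\Gamma_a$ are independent standard Gaussian $n_a\times q_a$ matrices. Hence $\Phi_S^{\mathrm T}\Phi_S-I$ has the law of

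$$J\,\Gamma^{\mathrm T}H\Gamma\,J,\qquad\Gamma=\bigoplus_a\Gamma_a,\qquad J=\bigoplus_a(\Gamma_a^{\mathrm T}\Gamma_a/n_a)^{-1/2}.$$

The least singular value of $\Gamma_a$ is at least $\sqrt{n_a}-\sqrt{q_a}-\rho$, except with probability $e^{-\rho^2/2}$ [8, Theorem 9.26]. Outside these events, $\|J\|\le1+o(1)$.

*Step 3: Gaussian comparison.* We use Gordon's theorem [18] in the following form; see [19] for the passage to compact index sets. Let $X_{\alpha\beta}$ and $X'_{\alpha\beta}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that

$$\mathbb EX_{\alpha\beta}X_{\alpha'\beta'}\ge\mathbb EX'_{\alpha\beta}X'_{\alpha'\beta'},$$

with equality when $\alpha=\alpha'$. Then for continuous $f$ and real $\lambda$,

$$\mathbb P\big(\max_\alpha\min_\beta(X+f)>\lambda\big)\le\mathbb P\big(\max_\alpha\min_\beta(X'+f)>\lambda\big).$$

Let $H=H_+-H_-$ be the decomposition into positive and negative parts. Put

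$$p=2(H_+^{1/2}u-H_-^{1/2}v),\qquad f=\|v\|^2-\|u\|^2.$$

Then $y^{\mathrm T}Hy=\max_u\min_v(\langle p,y\rangle+f)$ for every $y$. Take $\alpha=(x,u)$ with $\|x\|=1$, take $\beta=v$, and define

$$X=\sum_a\big(\langle p_a,\Gamma_ax_a\rangle+\zeta_a\|p_a\|\|x_a\|\big),\qquad X'=\sum_a\big(\|x_a\|\langle z_a,p_a\rangle+\|p_a\|\langle g_a,x_a\rangle\big).$$

Here the scalars $\zeta_a$ and the vectors $z_a,g_a$ are independent and standard Gaussian. The covariances of $X$ exceed those of $X'$ by

$$\sum_a\big(\|x_a\|\|x_a'\|-\langle x_a,x_a'\rangle\big)\big(\|p_a\|\|p_a'\|-\langle p_a,p_a'\rangle\big).$$

This is nonnegative, and it vanishes when $x=x'$.

We now bound $\max\min(X'+f)$. Put $y=(\|x_a\|z_a)_a$, choose $v=H_-^{1/2}y$, and write $u=H_+^{1/2}y+u'$. Then

$$p=2Hy+2H_+^{1/2}u',\qquad\langle p,y\rangle+f=y^{\mathrm T}Hy-\|u'\|^2.$$

Maximizing over $u'$ gives $X'+f\le\Psi(x)$, where

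$$\Psi(x)=y^{\mathrm T}Hy+2\sum_a\|x_a\|\,\|g_a\|\,\|(Hy)_a\|+\|H\|\max_a\|g_a\|^2.$$

Apply Gordon's theorem with $u$ and $v$ in a ball, and let its radius tend to infinity. All the $\zeta_a$ are nonnegative with probability $2^{-r}$, independently of $\Gamma$. We obtain

$$\mathbb P\big(\lambda_{\max}(\Gamma^{\mathrm T}H\Gamma)>\lambda\big)\le2^r\,\mathbb P\big(\max_x\Psi(x)>\lambda\big).\tag{23}$$

*Step 4: concentration.* For a standard Gaussian vector $z$ and any square matrix $G$, the Hanson–Wright inequality [20, Theorem 6.2.1] gives

$$|z^{\mathrm T}Gz-\operatorname{tr}G|=O(\rho\|G\|_F+\rho^2\|G\|)$$

except with probability $2e^{-\rho^2}$. Apply it to the boundedly many forms $z_a^{\mathrm T}H_{ab}z_b$ and $z_b^{\mathrm T}H_{ab}^{\mathrm T}H_{ac}z_c$. Use (22), the relation $\rho=o(\delta\sqrt k)$, and the concentration of $\|g_a\|$. Except with probability $O(e^{-\rho^2/2})$, we have for all unit $x$

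$$y^{\mathrm T}Hy=o(\delta),\qquad\|(Hy)_a\|^2=\sum_b\|H_{ab}\|_F^2\|x_b\|^2+o(1/k),\qquad\|g_a\|\le\sqrt{q_a}+\rho.$$

The last term of $\Psi$ is then $O(q/k)=O(\delta^2)$. With $\pi_a=\|x_a\|^2$, the Cauchy–Schwarz inequality and (22) give

$$\Psi(x)\le2\Big(\sum_a\frac{q_a}a\Big)^{1/2}\Big(\frac{1+\varepsilon}{2k}\sum_{a,b}\frac a{a+b}\pi_a\pi_b\Big)^{1/2}+o(\delta).$$

The double sum equals $1/2$ by symmetry, for every unit $x$. Hence

$$\Psi(x)\le\delta\sqrt{(1+\varepsilon)|S|/s}+o(\delta).$$

The same argument applies to $-H$. There are at most $(eL/s)^s=e^{o(\rho^2)}$ sets $S$. By (23) and a union bound, with probability tending to one all of them satisfy

$$\|\Phi_S^{\mathrm T}\Phi_S-I\|\le\delta\sqrt{(1+\varepsilon)|S|/s}+o(\delta).\tag{24}$$

This bound survives deleting the added columns and adjoining the identity matrix of Step 1.

Finally, (24) with $|S|=1$ shows that the block diagonal part $E^{\rm d}$ of $\Phi^{\mathrm T}\Phi-I$ has norm $o(\delta)$. The matrix $\Phi(I+E^{\rm d})^{-1/2}$ has orthonormal columns within each block. Its isometry constant is at most $\sqrt{1+\varepsilon}\,\delta+o(\delta)$, which is eventually below $(1+\varepsilon)\delta$. ∎
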